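\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lp}{\mathrm{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}

\title{BIBO stability of semilinear systems under a small-gain condition:\\
a proof by a single contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Hastir, Hosfeld, Schwenninger and Wierzba on bounded-input-bounded-output (BIBO) stability of semilinear systems with unbounded input and output operators. The theorem assumes an exponentially stable semigroup, an admissibility condition on the input operator, a BIBO stable extended linear system, and a globally Lipschitz nonlinearity satisfying a small-gain condition. For analytic semigroups the nonlinearity need only be defined on a fractional domain. Existence, uniqueness and the output bound for zero initial state all come from one application of Banach's fixed point theorem. No local existence theory, blow-up criterion or Gronwall inequality is needed.
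\end{abstract}

\section{Introduction}

The subject of this note is BIBO stability of infinite-dimensional systems of the form
\[
  \dot x(t)=Ax(t)+Bu(t)+f(x(t)),\qquad x(0)=0,
\]
where both control and observation may act at the boundary. One reason to study this property is funnel control, whose feasibility depends on BIBO stability of the internal dynamics of the plant \cite{IRS,BPS}. The linear case is already delicate; see \cite{SWZ} and, for recent developments, \cite{AW}.

For semilinear systems, Hastir, Hosfeld, Schwenninger and Wierzba regard $f$ as a feedback around an extended linear system. Their main theorem \cite[Theorem~4.5]{HHSW} states that, under exponential stability and an admissibility condition, BIBO stability passes from this linear system to the semilinear one if the Lipschitz constant of $f$ is small enough. Their proof constructs solutions on short intervals, continues them to maximal solutions, establishes a blow-up criterion, and excludes blow-up as in \cite[Theorem~6.3.3]{Pazy}. BIBO stability of the extended system is then transferred to a fractional domain space, and the bound follows by absorbing the nonlinear term. The topic is taken up again in the thesis \cite{Hosfeld}; our comparisons refer to the argument in \cite{HHSW}. Related results on well-posedness and input-to-state stability can be found in \cite{Mironchenko,Schwenninger,GLO}.

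We prove the theorem under the same hypotheses by solving for the feedback signal $v=f(x)$. The definition of a mild solution asks precisely that $v$ be integrable, so we work in $\Lp^1$. There the loop is a contraction for an exponentially weighted norm, on an interval of any length. The small-gain condition shows that the loop also leaves an $\Lp^\infty$-ball invariant. The unique fixed point therefore lies in this ball, and the output bound follows. The argument covers all mild solutions, whereas the uniqueness statement of \cite[Lemma~4.2]{HHSW} concerns those already known to be bounded in the fractional domain.

The individual devices are classical. The weighted norm is due to Bielecki \cite{Bielecki}. Contracting in a weak norm on a set bounded in a stronger one is familiar from Kato's work \cite{Kato}. Fixed point arguments for feedback loops belong to small-gain theory \cite{Zames,DV}; for Lipschitz feedback around well-posed linear systems see \cite[Section~7]{TW}. The setting, the extended system and the theorem are those of \cite{HHSW}. Our contribution is the shorter proof, which uses none of the results of that paper.

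Section~\ref{sec:def} fixes the notions of solution and stability, and Section~\ref{sec:lin} contains the estimates for the linear part. The theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:funnel} records a consequence for funnel control, and Section~\ref{sec:end} concludes.

\section{Semilinear state space systems and BIBO stability}\label{sec:def}

Let $U,X,Y$ be Banach spaces. Throughout, $A$ generates an exponentially stable $C_0$-semigroup $(T(t))_{t\ge0}$ on $X$. We write $X_1$ for $D(A)$ with the graph norm and $X_{-1}$ for the completion of $X$ under $\|A^{-1}\cdot\|_X$. Extensions of operators keep their names.

If the semigroup is analytic, we fix $\alpha\in[0,1)$; otherwise $\alpha=0$. The space $X_\alpha=D((-A)^\alpha)$ carries the norm $\|x\|_\alpha=\|(-A)^\alpha x\|_X$, and $X_{-(1-\alpha)}$ is the completion of $X$ under $\|(-A)^{-(1-\alpha)}\cdot\|_X$. We use the following standard facts \cite[Section~2.6]{Pazy}, which are immediate for $\alpha=0$. The operator $(-A)^{-\alpha}$ maps $X$ isometrically onto $X_\alpha$ and commutes with $T(t)$ and $A^{-1}$. It thus extends to an isomorphism from $X_{-1}$ onto $X_{-(1-\alpha)}$, whose inverse extends $(-A)^\alpha$. Moreover, $T(t)X\subset X_\alpha$ for $t>0$, and there are $M_\alpha,\delta>0$ with
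\begin{equation}\label{eq:kernel}
  \|T(t)x\|_\alpha\le M_\alpha t^{-\alpha}\e^{-\delta t}\|x\|_X,\qquad t>0,\ x\in X.
\end{equation}

Let $\Sigma(A,B,C,\mathbf G)$ be a \emph{system node} \cite{Staffans}. That is, $B\in\mathcal L(U,X_{-1})$, $C\in\mathcal L(X_1,Y)$, and $\mathbf G$ is a holomorphic $\mathcal L(U,Y)$-valued function on the half-plane to the right of the growth bound, with $\mathbf G(s)-\mathbf G(s')=C(R_s-R_{s'})B$, where $R_s=(sI-A)^{-1}$. For pairs $(x,u)\in X\times U$ with $Ax+Bu\in X$ one sets
\[
  C\&D\begin{bmatrix}x\\u\end{bmatrix}=C(x-R_sBu)+\mathbf G(s)u,
\]
which does not depend on $s$. Given $f\colon X_\alpha\to X$, we consider the semilinear system
\begin{equation}\label{eq:sys}
  \dot x(t)=Ax(t)+Bu(t)+f(x(t)),\qquad x(0)=0,\qquad
  y(t)=C\&D\begin{bmatrix}x(t)\\u(t)\end{bmatrix}.
\end{equation}
The next two definitions are those of \cite[Section~2]{HHSW}, for zero initial state.

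\begin{definition}[Mild solution]\label{def:mild}
Let $\tau>0$ and $u\in\Lp^1([0,\tau];U)$. We call $(u,x,y)$ a \emph{mild solution} of \eqref{eq:sys} on $[0,\tau]$ if
\begin{enumerate}
\item $x(t)\in X_\alpha$ for almost every $t$, and $f(x(\cdot))\in\Lp^1([0,\tau];X)$;
\item $x(t)=\int_0^tT(t-s)[Bu(s)+f(x(s))]\dd s$ in $X_{-1}$ for every $t\in[0,\tau]$;
\item $y$ is the $Y$-valued distribution
\begin{equation}\label{eq:out}
  y=\frac{\mathrm d^2}{\mathrm dt^2}\,C\&D\int_0^t(t-s)\begin{bmatrix}x(s)\\u(s)\end{bmatrix}\dd s .
\end{equation}
\end{enumerate}
A triple on $\Rp$ is a \emph{global mild solution} if it is a mild solution on every $[0,\tau]$.
\end{definition}

\begin{definition}[$\Lp^\infty$-BIBO stability]\label{def:bibo}
System \eqref{eq:sys} is \emph{$\Lp^\infty$-BIBO stable} if
\begin{enumerate}
\item every $u\in\Lp^\infty_{\rm loc}(\Rp;U)$ admits a global mild solution with $y\in\Lp^\infty_{\rm loc}(\Rp;Y)$;
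\item for each $c_U>0$ there is $c_Y>0$ such that, for all $\tau>0$ and all global mild solutions with $u\in\Lp^\infty_{\rm loc}(\Rp;U)$, the bound $\|u\|_{\Lp^\infty([0,\tau];U)}<c_U$ implies $\|y\|_{\Lp^\infty([0,\tau];Y)}<c_Y$.
\end{enumerate}
\end{definition}

For a linear system node, scaling the input shows that this amounts to an estimate $\|y\|_{\Lp^\infty([0,\tau];Y)}\le c\|u\|_{\Lp^\infty([0,\tau];U)}$ with $c$ independent of $u$ and $\tau$, as in \cite[Definition~3.1]{SWZ}.

\begin{definition}[Admissibility \cite{Weiss}]
Let $V$ be a Banach space. An operator $\widetilde B\in\mathcal L(V,X_{-1})$ is \emph{$\Lp^\infty$-admissible} if, for each $t>0$, the map $g\mapsto\int_0^tT(t-s)\widetilde Bg(s)\dd s$ is bounded from $\Lp^\infty([0,t];V)$ to $X$. If $c_t$ denotes its norm, then $\sup_{t>0}c_t$ is the \emph{infinite-time admissibility constant} of $\widetilde B$.
\end{definition}

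This constant is finite by exponential stability: cutting $[0,t]$ at $t-1,t-2,\dots$ gives $c_t\le c_1\sum_{n\ge0}\|T(n)\|$. By \eqref{eq:kernel}, the operator $(-A)^\alpha\in\mathcal L(X,X_{-1})$ is $\Lp^\infty$-admissible, and we denote its infinite-time constant by $C_{2,\infty}$.

\section{The linear part of the feedback loop}\label{sec:lin}

Replacing $f(x)$ in \eqref{eq:sys} by a second input $v$ leads to the extended system node
\[
  \Sigma_{\rm e}=\Sigma\left(A,\begin{bmatrix}B&I\end{bmatrix},\begin{bmatrix}C\\I\end{bmatrix},
  \begin{bmatrix}\mathbf G(s)&CR_s\\R_sB&R_s\end{bmatrix}\right).
\]
For locally integrable $u$ and $v$, its state is $x=\Phi u+\Lambda v$, where
\[
  (\Phi u)(t)=\int_0^tT(t-s)Bu(s)\dd s,\qquad(\Lambda v)(t)=\int_0^tT(t-s)v(s)\dd s .
\]
Its output is given by the analogue of \eqref{eq:out}. This is well defined because, for any system node, the twice integrated pair of state and input is continuous with values in the domain of the combined output operator \cite[Lemma~4.7.9]{Staffans}. For $\Sigma_{\rm e}$, this domain consists of the vectors $(x,u,v)\in X\times U\times X$ with $Ax+Bu\in X$, and the first component of the operator is
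\[
  C(x-R_sBu-R_sv)+\mathbf G(s)u+CR_sv=C\&D\begin{bmatrix}x\\u\end{bmatrix}.
\]
So the first output of $\Sigma_{\rm e}$ is the distribution \eqref{eq:out}. If $\Sigma_{\rm e}$ is $\Lp^\infty$-BIBO stable, there are therefore $K_1,K_2\ge0$ such that, for locally essentially bounded $u$ and $v$, this output is a function with
\begin{equation}\label{eq:linbibo}
  \|y\|_{\Lp^\infty([0,\tau];Y)}\le K_1\|u\|_{\Lp^\infty([0,\tau];U)}+K_2\|v\|_{\Lp^\infty([0,\tau];X)},
  \qquad\tau>0 .
\end{equation}

It remains to estimate the state. When $\tau$ is fixed, $Z$ is a Banach space and $\lambda>0$, we abbreviate
\[
  \|g\|_{\infty,Z}=\|g\|_{\Lp^\infty([0,\tau];Z)},\qquad
  \|g\|_{\lambda,Z}=\int_0^\tau\e^{-\lambda t}\|g(t)\|_Z\dd t .
\]
The second expression is an equivalent norm on $\Lp^1([0,\tau];Z)$.

\begin{lemma}\label{lem:lin}
Let $B\in\mathcal L(U,X_{-(1-\alpha)})$, and let $(-A)^\alpha B$ be $\Lp^\infty$-admissible with infinite-time constant $C_{1,\infty}$. Fix $\tau,\lambda>0$.
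\begin{enumerate}
\item If $u\in\Lp^\infty([0,\tau];U)$ and $v\in\Lp^\infty([0,\tau];X)$, then $\Phi u+\Lambda v\in\Lp^\infty([0,\tau];X_\alpha)$ and
\begin{equation}\label{eq:sup}
  \|\Phi u+\Lambda v\|_{\infty,X_\alpha}\le C_{1,\infty}\|u\|_{\infty,U}+C_{2,\infty}\|v\|_{\infty,X}.
\end{equation}
\item If $v\in\Lp^1([0,\tau];X)$, then $\Lambda v\in\Lp^1([0,\tau];X_\alpha)$ and
\begin{equation}\label{eq:int}
  \|\Lambda v\|_{\lambda,X_\alpha}\le M_\alpha\Gamma(1-\alpha)\lambda^{\alpha-1}\|v\|_{\lambda,X}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $\Phi u+\Lambda v=(-A)^{-\alpha}w$, where
\[
  w(t)=\int_0^tT(t-s)(-A)^\alpha[Bu(s)+v(s)]\dd s .
\]
By the definition of the two admissibility constants, $w(t)$ lies in $X$ and its norm is at most the right-hand side of \eqref{eq:sup}. Since $w$ is continuous in $X_{-1}$, the functions $nR_nw$ are continuous in $X$. They converge pointwise to $w$ as $n\to\infty$, so $w$ is strongly measurable in $X$.

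2. The map $(t,x)\mapsto T(t)x$ is continuous from $(0,\infty)\times X$ to $X_\alpha$. Hence $(t,s)\mapsto T(t-s)v(s)$ is strongly measurable in $X_\alpha$ on $\{s<t\}$. By \eqref{eq:kernel},
\[
  \int_0^\tau\!\!\int_s^\tau\e^{-\lambda t}\|T(t-s)v(s)\|_\alpha\dd t\dd s
  \le M_\alpha\|v\|_{\lambda,X}\int_0^\infty\e^{-\lambda t}t^{-\alpha}\dd t .
\]
The last integral equals $\Gamma(1-\alpha)\lambda^{\alpha-1}$, and Fubini's theorem gives the claim.
\end{proof}

\section{Globally Lipschitz nonlinearities}\label{sec:main}

We now close the loop with a map $f$ satisfying, for some $L>0$,
\begin{equation}\label{eq:lip}
  \|f(x_1)-f(x_2)\|_X\le L\|x_1-x_2\|_\alpha,\qquad x_1,x_2\in X_\alpha .
\end{equation}
The following is \cite[Theorem~4.5]{HHSW}, with the uniqueness assertion and the constants made explicit.

\begin{theorem}\label{thm:main}
Let the semigroup generated by $A$ be exponentially stable, with $\alpha\in[0,1)$ if it is analytic and $\alpha=0$ otherwise. Assume that
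\begin{itemize}
\item $B\in\mathcal L(U,X_{-(1-\alpha)})$ and $(-A)^\alpha B$ is $\Lp^\infty$-admissible;
\item $\Sigma_{\rm e}$ is $\Lp^\infty$-BIBO stable;
\item $f$ satisfies \eqref{eq:lip} and $LC_{2,\infty}<1$.
\end{itemize}
Then every $u\in\Lp^\infty_{\rm loc}(\Rp;U)$ admits exactly one global mild solution $(u,x,y)$ of \eqref{eq:sys}, and
\begin{equation}\label{eq:main}
  \|y\|_{\Lp^\infty([0,\tau];Y)}\le K\|u\|_{\Lp^\infty([0,\tau];U)}+\mathfrak K,\qquad\tau>0,
\end{equation}
where
\[
  K=K_1+\frac{K_2LC_{1,\infty}}{1-LC_{2,\infty}},\qquad
  \mathfrak K=\frac{K_2\|f(0)\|_X}{1-LC_{2,\infty}} .
\]
In particular, \eqref{eq:sys} is $\Lp^\infty$-BIBO stable.
\end{theorem}

\begin{proof}
Fix $u$ and $\tau>0$. By Lemma~\ref{lem:lin} and \eqref{eq:lip},
\[
  F(v)=f\circ(\Phi u+\Lambda v)
\]
maps $\Lp^1([0,\tau];X)$ into itself. By Definition~\ref{def:mild}, the mild solutions on $[0,\tau]$ correspond one-to-one to the fixed points of $F$, through $v=f(x(\cdot))$ and $x=\Phi u+\Lambda v$.

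Choose $\lambda$ so large that $LM_\alpha\Gamma(1-\alpha)\lambda^{\alpha-1}\le\frac12$. Then \eqref{eq:lip} and \eqref{eq:int} give
\[
  \|F(v_1)-F(v_2)\|_{\lambda,X}\le L\|\Lambda(v_1-v_2)\|_{\lambda,X_\alpha}
  \le\tfrac12\|v_1-v_2\|_{\lambda,X}.
\]
So $F$ has exactly one fixed point $v$, namely the $\Lp^1$-limit of the iterates $F^n(0)$. Put
\[
  r=\frac{\|f(0)\|_X+LC_{1,\infty}\|u\|_{\infty,U}}{1-LC_{2,\infty}} .
\]
If $\|g\|_{\infty,X}\le r$, then \eqref{eq:lip} and \eqref{eq:sup} give
\begin{equation}\label{eq:ball}
  \|F(g)\|_{\infty,X}\le\|f(0)\|_X+LC_{1,\infty}\|u\|_{\infty,U}+LC_{2,\infty}\,r=r .
\end{equation}
Thus $\|F^n(0)\|_{\infty,X}\le r$ for all $n$. A subsequence of the iterates converges to $v$ almost everywhere, and hence $\|v\|_{\infty,X}\le r$.

By uniqueness, the solutions for different $\tau$ extend one another and form the only global mild solution. Inserting $\|v\|_{\infty,X}\le r$ into \eqref{eq:linbibo} yields \eqref{eq:main}, and Definition~\ref{def:bibo} holds with $c_Y=Kc_U+\mathfrak K+1$.
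\end{proof}

\begin{remark}
\begin{enumerate}
\item The size of $L$ matters only in \eqref{eq:ball}, where $f$ enters through a growth bound. Suppose that $f$ is globally Lipschitz with an arbitrary constant and that $\|f(x)\|_X\le a+\ell\|x\|_\alpha$ with $a,\ell\ge0$ and $\ell C_{2,\infty}<1$. Then the same proof gives \eqref{eq:main}, with $\ell$ and $a$ in place of $L$ and $\|f(0)\|_X$ in the constants. Compare \cite[Remark~4.8]{HHSW}.
\item The map $F$ is also a contraction on $\Lp^\infty([0,\tau];X)$, as in the incremental small-gain theorem \cite{DV}. That alone would give uniqueness only among solutions with bounded $f(x(\cdot))$, while Definition~\ref{def:bibo} refers to all mild solutions. This is why we contract in $\Lp^1$.
\end{enumerate}
\end{remark}

\section{A consequence for funnel control}\label{sec:funnel}

Besides BIBO stability, funnel control requires the internal dynamics to be causal and locally Lipschitz \cite{IRS,BPS}. In \cite[Section~6]{HHSW} the Lipschitz property is verified for a chemical reactor model. The same reasoning applies in the setting of Theorem~\ref{thm:main}.

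\begin{cor}\label{cor:inc}
Under the assumptions of Theorem~\ref{thm:main}, the outputs $y_1,y_2$ of \eqref{eq:sys} for inputs $u_1,u_2\in\Lp^\infty_{\rm loc}(\Rp;U)$ satisfy
\[
  \|y_1-y_2\|_{\Lp^\infty([0,\tau];Y)}\le K\|u_1-u_2\|_{\Lp^\infty([0,\tau];U)},\qquad\tau>0 .
\]
\end{cor}

\begin{proof}
The corresponding fixed points $v_1,v_2$ are essentially bounded on $[0,\tau]$. By \eqref{eq:lip} and \eqref{eq:sup},
\[
  (1-LC_{2,\infty})\|v_1-v_2\|_{\infty,X}\le LC_{1,\infty}\|u_1-u_2\|_{\infty,U}.
\]
Now apply \eqref{eq:linbibo} to the inputs $u_1-u_2$ and $v_1-v_2$.
\end{proof}

In particular, if two inputs agree on $[0,t]$, then so do their outputs, and the Lipschitz estimate holds on every interval $[t,t+h]$ with $h>0$. For zero initial state, the map $u\mapsto y$ thus has all three required properties.

\section{Conclusion and perspectives}\label{sec:end}

The proof of Theorem~\ref{thm:main} rests on two estimates for one map. The weighted $\Lp^1$-estimate gives existence and uniqueness, and the $\Lp^\infty$-estimate gives a bound independent of time. Global Lipschitz continuity is used in the first and the small-gain condition in the second. Nonlinearities that are only locally Lipschitz, such as the cubic term considered in \cite[Section~5]{HHSW}, are not covered. Neither is the endpoint $\alpha=1$, where the kernel bound \eqref{eq:kernel} ceases to be integrable.

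\end{document}
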